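\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mdframed}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hx}{\hat{x}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\PrivateIP}{\mathsf{PrivateIP}}
\newcommand{\FeasibleIP}{\mathsf{FeasibleIP}}

\title{Private Center Points and Halfspace Learning:\\ A Short Proof by Sampling Until Feasible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nissim, Tsfadia and Yan~\cite{NTY} proved that $\tO(d^{5.5}\log^*|\cX|)$ samples from a finite grid $\cX^d$ suffice to privately find an approximate center point and to privately learn halfspaces. We give a simpler proof.

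Both problems reduce to finding a point that lies in as many of $n$ convex sets as possible. We solve this one coordinate at a time: subsample the sets until the subsample is feasible, and take a private interior point of the solutions of its blocks. Privacy is a short calculation, and accuracy is one union bound. No quasi-concave optimizer, convexified depth or domain-extension lemma is needed.

The proof also gives better bounds than~\cite{NTY}. For center points it gives $\tO(d^{4.5}\log^*|\cX|)$. For halfspaces it gives $\tO(d^{2.5}\log^*|\cX|)$, which Karni and Tsfadia~\cite{KT} recently obtained by a longer argument.
\end{abstract}

\section{Introduction}

A model fitted to personal records may reveal those records. Private learning~\cite{KLNRS} guards against this by imposing the following condition on the learner.

\begin{definition}[Differential Privacy~\cite{DMNS}]
Two datasets are \emph{neighbors} if replacing one entry turns one into the other. A randomized algorithm $M$ is $(\eps,\delta)$-differentially private if $\Pr[M(S)\in E]\le e^{\eps}\Pr[M(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.
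\end{definition}

We consider two tasks on points of $\cX^d$, where $\cX\subset\bbR$ is finite: finding an approximate center point, and learning halfspaces in the probably approximately correct (PAC) model. Our aim is a simple explanation of why their private sample complexity is polynomial in $d$ and nearly linear in $\log^*|\cX|$.

\subsection{Existing Results}

For $d=1$, both tasks come down to the \emph{interior point} problem, which asks for a number between the smallest and the largest input. It requires $\Omega(\log^*|\cX|)$ samples~\cite{BNSV}, and Cohen et al.~\cite{CLNSS} solved it with $\tO(\log^*|\cX|)$.

For general $d$, Beimel et al.~\cite{BMNS} (center points) and Kaplan et al.~\cite{KMST} (halfspaces) obtained $\tO(d^{2.5}\,2^{O(\log^*|\cX|)})$; see also Afzali et al.~\cite{AAS}. These algorithms choose one coordinate at a time with a private optimizer for quasi-concave functions. For a general optimizer of this kind, the exponential in $\log^*|\cX|$ is unavoidable~\cite{CLNSS}.

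The main result of Nissim, Tsfadia and Yan~\cite[Theorems 3 and 4]{NTY} is that $\tO(d^{5.5}\log^*|\cX|)$ samples nevertheless suffice for both tasks. They build an optimizer for quasi-concave functions that are uniformly approximated by random subsamples, lift it to $d$ dimensions, and then verify its hypotheses for each task. The verification uses the Vapnik--Chervonenkis (VC) approximation theorem and two domain-extension lemmas, from~\cite{BMNS} and~\cite{KMST}. For halfspaces it also needs a convexified depth function, an inequality converting it back to depth, and a reduction that handles points not in general position.

Karni and Tsfadia~\cite{KT} improved the halfspace bound to $\tO(d^{2.5}\log^*|\cX|)$ by making the sample realizable again after each coordinate is chosen. Their learner wraps the optimizer of~\cite{NTY} in repeated relabeling by the exponential mechanism, on samples drawn from two alternating reservoirs. This leaves the following question.

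\begin{mdframed}
Is there a short, direct reduction from private center points and private halfspace learning to the interior point problem?
\end{mdframed}

\subsection{Our Results}

\subsubsection{Private Optimization over Convex Constraints}

We give such a reduction through one statement about convex sets.

\begin{theorem}[Informal]\label{thm:intro-convex}
Let $\cK$ be a finite family of closed convex sets in $\bbR^d$. There is an $(\eps,\delta)$-differentially private algorithm that takes $n$ members of $\cK$ and, with probability $1-\beta$, outputs a point that misses at most $\tO_{\beta,\eps,\delta}(d^{2.5}\log^*|\cK|)\cdot\log(n+1)$ more of them than the best point does.
\end{theorem}

To choose the next coordinate, we subsample the sets repeatedly until the sampled sets share a point that extends the coordinates chosen so far. The sample is split into blocks. Each block proposes the next coordinate of its own minimum-norm solution, and we take a private interior point of the proposals. The resampling preserves privacy because deleting a set never destroys feasibility. The result is accurate because a convex set that contains two solutions contains the segment between them.

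\paragraph{Sources of the ideas.}
Working coordinate by coordinate comes from~\cite{BMNS,KMST}. Taking an interior point of block solutions comes from~\cite{NTY} and is an instance of sample and aggregate~\cite{NRS}. The insight that feasibility should be restored before each coordinate is due to~\cite{KT}. Privacy arguments for subsamples that are tested or weighted by a rule that behaves well under deletion appear in~\cite{BLMS,Rub,DS}. Counting solutions by their defining constraints is standard in randomized linear programming~\cite{Cla}, and bounding a domain by counting subfamilies appears in~\cite{AAS}. What we add is that conditioning on feasibility does the whole job, and that its cost cancels in the accuracy analysis.

\subsubsection{Applications}

The next two theorems imply Theorems 3 and 4 of~\cite{NTY}.

\paragraph{Private Center Point.}
We split the points into random groups and apply Theorem~\ref{thm:intro-convex} to one Tukey depth region from each group.

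\begin{theorem}[Center points]\label{thm:intro-center}
There is an $(\eps,\delta)$-differentially private algorithm that takes $n\ge\tO_{\alpha,\beta,\eps,\delta}(d^{4.5}\log^*|\cX|)$ points of $\cX^d$ and, with probability $1-\beta$, outputs a point of Tukey depth at least $(1-\alpha)n/(d+1)$.
\end{theorem}

We know of no earlier exponent below $5.5$ for this task with nearly linear dependence on $\log^*|\cX|$.

\paragraph{Private Halfspace Learning.}
Here each labeled example is already a convex constraint on the unknown halfspace.

\begin{theorem}[Halfspaces]\label{thm:intro-half}
Halfspaces over $\cX^d$ have a proper $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner that uses $\tO_{\alpha,\beta,\eps,\delta}(d^{2.5}\log^*|\cX|)$ examples.
\end{theorem}

As in~\cite{NTY}, the one-dimensional interior point algorithm of~\cite{CLNSS} is a black box. Every other result we use is a textbook one. The generic optimizer of~\cite[Theorems 1 and 2]{NTY} plays no role in our proof; for completeness, Appendix~\ref{app:generic} proves it in one paragraph.

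\subsection{Open Questions}

Passing from points to depth regions costs a factor of $d^2$. Can center points be found with $\tO(d^{2.5}\log^*|\cX|)$ samples? Also, like~\cite{NTY}, we bound only the sample complexity, and our resampling step may take exponential time. Can it be made efficient?

\section{Preliminaries}

\subsection{Notations}

Datasets may contain repetitions, and all counts include multiplicity. Throughout, $\eps\in(0,1]$ and $\alpha,\beta,\delta\in(0,1/2]$, and $\log^*$ is taken to be at least $1$. We write $\tO(f)$ for $O(f\log^{O(1)}f)$, and subscripts list parameters treated as constants. Our explicit bounds use the quantity
\[
R=\frac{d^{1.5}\,\bigl(d+\log\frac1\beta\bigr)\,\log^2\frac1{\beta\delta}\,\sqrt{\log\frac1\delta}}{\eps}.
\]
In this notation, the proofs in~\cite{NTY} give $\tO(d^3R\log^*|\cX|/\alpha^2)$ for both tasks.

Once coordinates $\hx_1,\dots,\hx_i$ have been chosen, $F_i$ denotes the flat $\{x\in\bbR^d: x_1=\hx_1,\dots,x_i=\hx_i\}$. Thus $F_0=\bbR^d$ and $F_d=\{\hx\}$.

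\subsection{Differential Privacy}

\begin{theorem}[Advanced composition~\cite{DRV}]\label{thm:comp}
An adaptive composition of $d$ algorithms, each of which is $\bigl(\eps/\sqrt{8d\ln(2/\delta)},\ \delta/(2d)\bigr)$-differentially private, is $(\eps,\delta)$-differentially private.
\end{theorem}

\begin{theorem}[Interior point~\cite{CLNSS}]\label{thm:ip}
There is an integer $n_{IP}(N,\beta,\eps,\delta)=O\bigl(\eps^{-1}\log^*N\cdot\log^2\frac{\log^*N}{\beta\delta}\bigr)$ with the following property. For every set $Y$ of at most $N$ reals and every $t\ge n_{IP}(N,\beta,\eps,\delta)$, some $(\eps,\delta)$-differentially private algorithm $\PrivateIP\colon Y^t\to Y$ maps each input $(y_1,\dots,y_t)$ into $[\min_jy_j,\max_jy_j]$ with probability at least $1-\beta$.
\end{theorem}

\subsection{Convex Sets}

Let $F\subseteq\bbR^d$ be a flat. A finite collection $B$ of closed convex sets is \emph{feasible in $F$} if some point of $F$ lies in all of them. In that case, $v_F(B)$ denotes the unique such point of least Euclidean norm. The empty collection is feasible.

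\begin{lemma}\label{lem:count}
As $B$ ranges over the feasible subcollections of $n$ closed convex sets, $v_F(B)$ takes at most $(n+1)^d$ values.
\end{lemma}

\begin{proof}
The members of $B$ and the convex set $U=\{x\in F:\|x\|<\|v_F(B)\|\}$ have no common point. By Helly's theorem~\cite{Mat}, some $d+1$ or fewer of these sets have no common point, and $U$ must be among them. The others form a collection $B'\subseteq B$ with $|B'|\le d$ and $v_F(B')=v_F(B)$.
\end{proof}

\section{Our Private Optimization Scheme}

Fix a public finite family $\cK$ of closed convex subsets of $\bbR^d$. For a dataset $S=(K_1,\dots,K_n)\in\cK^n$, let $V(x)=\{\ell: x\notin K_\ell\}$ index the sets that $x$ misses.

\begin{algorithm}[ht]
\caption{$\FeasibleIP$}
\textbf{Parameters:} $p=\eps/\bigl(6\sqrt{8d\ln(2/\delta)}\bigr)$, \ $\beta_0=\beta/(2d)$, \ $\delta_0=\delta/(2d)$, \ $t=n_{IP}(2^{|\cK|},\beta_0,1,\delta_0)$.

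\textbf{Input:} A dataset $S\in\cK^n$.

\textbf{Operation:} For $i=1,\dots,d$, with $F=F_{i-1}$:
\begin{enumerate}
\item Make a \emph{draw}: independently for each entry of $S$, discard it with probability $1-p$, and otherwise put it in one of the blocks $B_1,\dots,B_t$, chosen uniformly. Make fresh draws until $B_1\cup\dots\cup B_t$ is feasible in $F$.
\item For each $j$, let $y_j$ be the $i$th coordinate of $v_F(B_j)$.
\item Let $\hx_i=\PrivateIP(y_1,\dots,y_t)$, run with privacy $(1,\delta_0)$ and failure probability $\beta_0$ over the domain $Y=\{v_F(B)_i: B\subseteq\cK\text{ is feasible in }F\}$.
\end{enumerate}
\textbf{Output:} $\hx=(\hx_1,\dots,\hx_d)$.
\end{algorithm}

Step 1 ends with probability $1$, since the draw that discards everything is feasible. The domain $Y$ is determined by $\cK$ and the earlier outputs, and $|Y|\le2^{|\cK|}$.

\begin{theorem}[Restatement of Theorem~\ref{thm:intro-convex}]\label{thm:convex}
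Let $\Delta=\frac tp\ln\frac{t^2(n+1)^{3d}}{\beta_0}$, so that $d\Delta\le\tO(R\log^*|\cK|)\cdot\log(n+1)$.
\begin{enumerate}
\item \textbf{Privacy:} $\FeasibleIP$ is $(\eps,\delta)$-differentially private.
\item \textbf{Accuracy:} For every $S\in\cK^n$, with probability at least $1-\beta$,
\[
|V(\hx)|\le\min_{x\in\bbR^d}|V(x)|+d\Delta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Privacy:} By Theorem~\ref{thm:comp}, it suffices to show that one round, with $F$ fixed, is $(6p,\delta_0)$-differentially private. Fix an event $E$. For a dataset $D$ of any size, let $z_D$ be the probability that a single draw is feasible, and let $P_D$ be the probability that the round outputs an element of $E$. Then $z_DP_D$ is the probability that a single draw is feasible and leads to an output in $E$.

Let $S,S'$ be neighbors, and let $T$ consist of their $n-1$ shared entries. A draw for $S$ is a draw for $T$ together with a decision about one extra set. With probability $1-p$ that set is discarded and nothing changes. If it is kept, it cannot make an infeasible draw feasible, and in a draw that stays feasible it changes at most one $y_j$. Since $\PrivateIP$ is $(1,\delta_0)$-differentially private,
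\[
(1-p)z_T\le z_S\le z_T
\qquad\text{and}\qquad
0\le z_SP_S-(1-p)z_TP_T\le p\,z_T\,(eP_T+\delta_0).
\]
Hence $(1-p)P_T\le P_S\le P_T+\frac p{1-p}(eP_T+\delta_0)$, and the same holds for $S'$. As $p\le1/2$,
\[
P_S\le\frac{1+(e-1)p}{(1-p)^2}\,P_{S'}+\delta_0\le e^{6p}P_{S'}+\delta_0 .
\]

\medskip\noindent
\textbf{Accuracy:} Fix the outcome of the first $i-1$ rounds, and put $F=F_{i-1}$ and $L=\min_{x\in F}|V(x)|$. We show that, except with probability $2\beta_0$, some point of $F_i$ misses at most $L+\Delta$ sets. Summing over the $d$ rounds then proves the claim.

A single draw is feasible with probability at least $(1-p)^L$, because it is enough to discard the $L$ sets missed by a best point of $F$.

Call a draw \emph{bad} if it is feasible and some block solutions $u=v_F(B_j)$ and $u'=v_F(B_{j'})$ have $|V(u)\cup V(u')|>L+\Delta$. With $w=v_F(B_1\cup\dots\cup B_t)$, such a draw satisfies:
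\begin{equation}\label{eq:witness}
\text{all of $V(w)$ is discarded,\quad none of $V(u)$ goes to $B_j$,\quad none of $V(u')$ goes to $B_{j'}$.}
\end{equation}
By Lemma~\ref{lem:count}, at most $t^2(n+1)^{3d}$ tuples $(j,j',w,u,u')$ arise from bad draws. Fix one. Since $w\in F$, we can pick $L$ indices in $V(w)$. Condition~\eqref{eq:witness} requires these to be discarded, and it requires more than $\Delta$ other indices each to avoid a specified block. So a single draw satisfies~\eqref{eq:witness} with probability at most $(1-p)^L(1-p/t)^{\Delta}$. Therefore
\[
\Pr[\text{bad}\mid\text{feasible}]\le\frac{t^2(n+1)^{3d}\,(1-p)^L\,e^{-p\Delta/t}}{(1-p)^L}=\beta_0 .
\]

Thus, except with probability $2\beta_0$, the accepted draw is not bad and $\PrivateIP$ succeeds. Then $\hx_i$ lies between the $i$th coordinates of two block solutions $u,u'\in F$, so the segment joining them contains a point $x\in F_i$. By convexity $V(x)\subseteq V(u)\cup V(u')$, and so $|V(x)|\le L+\Delta$.
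\end{proof}

\section{Differentially Private Center Points}

\subsection{Additional Preliminaries for Center Points}

The \emph{Tukey depth} $TD_S(x)$ is the minimum of $|S\cap H|$ over the closed halfspaces $H$ that contain $x$. We use two standard facts.

\begin{fact}[Center point theorem and Sauer's lemma; see~\cite{Mat}]\label{fact:geo}
Let $S$ consist of $n$ points in $\bbR^d$. Some $x^*$ has $TD_S(x^*)\ge n/(d+1)$, and closed halfspaces cut at most $(n+1)^{d+1}$ different subsets out of $S$.
\end{fact}

\begin{fact}[Chernoff bounds; see~{\cite[Chapter 2]{JLR}}]\label{fact:chernoff}
Let $W$ be a sum of independent indicators, let $\mu>0$, and let $\theta=(1-\alpha/2)\mu$. If $\mathbb{E}W\ge\mu$, then $\Pr[W\le\theta]\le e^{-\alpha^2\mu/8}$. If $\mathbb{E}W\le(1-\alpha)\mu$, then $\Pr[W\ge\theta]\le e^{-\alpha^2\mu/8}$.
\end{fact}

Let $\cK$ be the family of all intersections of convex hulls of subsets of $\cX^d$. Its members are closed and convex, and $|\cK|\le2^{2^{|\cX|^d}}$, so $\log^*|\cK|=O(\log^*|\cX|+\log^*d)$. For every dataset $G$ over $\cX^d$ and every $\tau>0$, the region $\{x:TD_G(x)\ge\tau\}$ belongs to $\cK$. Indeed, by hyperplane separation, it is the intersection of the sets $\conv(G\setminus G')$ over all $G'\subseteq G$ with $|G'|<\tau$.

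\subsection{Privately Finding a Center Point}

\begin{theorem}[Restatement of Theorem~\ref{thm:intro-center}]
There are an $(\eps,\delta)$-differentially private algorithm and a value $n_{min}=\tO(d^2R\log^*|\cX|/\alpha^2)$ such that, on every $S\in(\cX^d)^n$ with $n\ge n_{min}$, the output satisfies $TD_S(\hx)\ge(1-\alpha)n/(d+1)$ with probability at least $1-\beta$.
\end{theorem}

\begin{proof}
Choose an integer $k=\tO(R\log^*|\cX|)$ such that Theorem~\ref{thm:convex}, for $3k$ sets and failure probability $\beta/2$, has $d\Delta\le k$. This is possible because $d\Delta$ grows only logarithmically with the number of sets. Put $\mu=\frac n{3(d+1)}$ and $\theta=(1-\alpha/2)\mu$. Send each point independently to a uniformly random group among $G_1,\dots,G_{3k}$, and run $\FeasibleIP$ on the sets
\[
K_j=\{x:TD_{G_j}(x)\ge\theta/k\},\qquad j=1,\dots,3k.
\]

\noindent\textbf{Privacy:} For each fixed assignment to groups, replacing one point changes at most one $K_j$.

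\medskip\noindent
\textbf{Accuracy:} Call a closed halfspace \emph{heavy} if it contains at least $n/(d+1)$ points of $S$, and \emph{light} if it contains fewer than $(1-\alpha)n/(d+1)$. Choose a set $J$ of $k$ group indices and a closed halfspace $H_j$ for each $j\in J$. Then $W=\sum_{j\in J}|G_j\cap H_j|$ is a sum of $n$ independent indicators, one for each point. Its mean is at least $\mu$ if all the $H_j$ are heavy, and at most $(1-\alpha)\mu$ if all are light. By Facts~\ref{fact:geo} and~\ref{fact:chernoff}, except with probability $2^{3k}(n+1)^{(d+1)k}e^{-\alpha^2\mu/8}$,
\[
W>\theta\ \text{ for every all-heavy choice,}\qquad W<\theta\ \text{ for every all-light choice.}
\]
For a suitable $n_{min}$ of the stated order, that probability is at most $\beta/2$ whenever $n\ge n_{min}$. Assume that these inequalities hold and that $\FeasibleIP$ succeeds.

Every closed halfspace containing the center point $x^*$ is heavy. If $x^*$ missed $k$ of the sets $K_j$, the halfspaces witnessing this would form an all-heavy choice with $W<\theta$. So $x^*$ misses fewer than $k$ sets. Hence $\hx$ misses fewer than $2k$, and lies in at least $k$. Let $H$ be any closed halfspace containing $\hx$. Taking $H_j=H$ for $k$ sets that contain $\hx$ gives $W\ge\theta$, so $H$ is not light.
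\end{proof}

\section{Privately Learning Halfspaces}

\subsection{Additional Preliminaries for Learning}

For $(a,b)\in\bbR^{d+1}$, the halfspace $h_{a,b}$ labels $x$ by $1$ if $\langle a,x\rangle\ge b$, and by $-1$ otherwise. A proper $(\alpha,\beta)$-PAC learner receives i.i.d.\ points from an unknown distribution, labeled by an unknown halfspace. With probability at least $1-\beta$, it must output a halfspace whose error under that distribution is at most $\alpha$.

\begin{fact}[Generalization~\cite{BEHW}]\label{fact:gen}
There is an absolute constant $C$ such that, for a sample of size $n\ge\frac C\alpha\bigl(d\log\frac1\alpha+\log\frac1\beta\bigr)$, with probability at least $1-\beta/2$ every halfspace that mislabels at most $\alpha n/10$ examples has error at most $\alpha$.
\end{fact}

\subsection{The Learner}

\begin{theorem}[Restatement of Theorem~\ref{thm:intro-half}]
Halfspaces over $\cX^d$ have a proper $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample complexity $\tO(R\log^*|\cX|/\alpha)$.
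\end{theorem}

\begin{proof}
Replace each example $(x,y)$ by the closed convex set
\[
K_{x,y}=\{(a,b)\in\bbR^{d+1}: y(\langle a,x\rangle-b)\ge1\},
\]
all of whose points label that example correctly. These sets come from a family of size at most $2|\cX|^d$. Run $\FeasibleIP$ on them in dimension $d+1$ with failure probability $\beta/2$, and output the corresponding halfspace. Privacy follows from Theorem~\ref{thm:convex}.

The $n$ sets have a common point: lower the threshold of the target halfspace slightly, so that it separates the sample strictly, and then rescale. By Theorem~\ref{thm:convex}, with probability at least $1-\beta/2$ the output mislabels at most $\tO(R\log^*|\cX|)\cdot\log(n+1)$ examples. For $n$ of the stated order this is at most $\alpha n/10$, and Fact~\ref{fact:gen} applies.
\end{proof}

\appendix

\section{The Optimizer for Approximated Quasi-Concave Functions}\label{app:generic}

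This appendix is not used above. It proves the generic optimizer of~\cite{NTY} with the same error and confidence. The algorithm and the central inequality are theirs. Arguing with a segment merely merges their one-dimensional and $d$-dimensional proofs.

Let $Q(S,x)$ be a real function of a dataset $S$ and a point $x\in\bbR^d$. The function $Q(S,\cdot)$ is \emph{quasi-concave} if on every segment it is at least the smaller of its values at the endpoints. The pair $(S,Q)$ is \emph{$(\alpha,\beta',m)$-approximated} if, with probability at least $1-\beta'$, a random $m$-element subset $B$ of $S$ satisfies $|Q(S,x)-Q(B,x)|\le\alpha$ for all $x$. Finally, $Q$ has \emph{proper domains of size $N$} if each prefix $\hx_1\in Y_1,\dots,\hx_{i-1}\in Y_{i-1}$ determines a set $Y_i$ of at most $N$ reals such that, for every dataset $B$, some maximizer of $Q(B,\cdot)$ on $F_{i-1}$ has its $i$th coordinate in $Y_i$.

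\begin{theorem}[{\cite[Theorems 1 and 2]{NTY}}]
Let $Q$ have proper domains of size $N$, let $t\ge n_{IP}(N,\beta,\eps,\delta)$, and let $n\ge tm$. Some algorithm on datasets of size $n$ has the following properties.
\begin{enumerate}
\item \textbf{Privacy:} Given a data-independent choice of blocks, it is an adaptive composition of $d$ algorithms that are $(\eps,\delta)$-differentially private.
\item \textbf{Accuracy:} If $Q(S,\cdot)$ is quasi-concave and $(S,Q)$ is $(\alpha,\beta',m)$-approximated, then with probability at least $1-t\beta'-d\beta$ the output satisfies $Q(S,\hx)\ge\max_xQ(S,x)-2\alpha d$.
\end{enumerate}
For $d=1$, this also holds when $x$ ranges only over a finite set $Y_1$ of size $N$.
\end{theorem}

\begin{proof}
Draw $t$ disjoint random blocks $B_1,\dots,B_t$ of size $m$, once. In round $i$, let $u^j$ be a maximizer of $Q(B_j,\cdot)$ on $F_{i-1}$ with $u^j_i\in Y_i$, chosen by a fixed rule, and set $\hx_i=\PrivateIP(u^1_i,\dots,u^t_i)$. One entry affects at most one $u^j$, which gives privacy. With the stated probability, all blocks approximate $S$ and all calls succeed. Then for every $j$ and every $x\in F_{i-1}$,
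\[
Q(S,u^j)\ge Q(B_j,u^j)-\alpha\ge Q(B_j,x)-\alpha\ge Q(S,x)-2\alpha.
\]
The flat $F_i$ meets a segment between two of the $u^j$, so by quasi-concavity each round lowers the best attainable value by at most $2\alpha$. For the last statement, take $F_0=Y_1$.
\end{proof}

\end{document}
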